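# Nonadaptive sampling for oscillatory Fredholm equations with unknown frequencies and exact data: the sharp power of $\log\log\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Xu modelled the iterates of a neural network solver for an oscillatory Fredholm equation as sums of $r$ waves with $C^m$ amplitudes and unknown frequencies of size $O(\kappa)$. On this class, their quadrature with $n\gtrsim\kappa$ nodes has error $O(1/n+(\kappa/n)^m)$. We determine how far this can be improved by deterministic, possibly nonlinear, methods that use exact function values. For fixed $r$ and $m$, the minimal worst-case error of nonadaptive methods is, up to powers of $\log n$,
$$
\min\left\{1,\frac{(\log\log\kappa)^s}{n}\right\}^m,\qquad s=\left\lfloor\log_2\frac{2r+d}{d+1}\right\rfloor,\qquad d=\lceil\log_2(m+1)\rceil .
$$
In particular, such methods can converge uniformly in $\kappa$ if and only if $m\ge4^{r-1}$. Adaptive sampling lowers the exponent $s$ by at most one, and for infinitely many $r$ not at all. The same bounds hold for solving the equation when the right-hand side is in this class and the kernel coefficient satisfies $|\lambda|<1/2$. We count function values, not arithmetic operations.

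**Keywords:** oscillatory Fredholm integral equation · unknown frequencies · sampling complexity · lower bound

## 1 Introduction

Our aim is to find how many function values are needed to apply the integral operator with kernel $e^{i\kappa|x-t|}$ to an oscillatory function whose frequencies are unknown. The question comes from the deep neural network method of Jiang and Xu [1]. The functions to be integrated there are produced during training, so a rule built for a prescribed frequency is not available. They are modelled in [1] as sums of $r$ waves with $C^m$ amplitudes and unknown frequencies of size $O(\kappa)$.

Proposition 4.1 of [1] bounds the error of the compound trapezoidal rule on this class by $C(1/n+(\kappa/n)^m)$, provided that the number $n$ of nodes exceeds a multiple of $\kappa$. The quadrature error then enters the error estimate for the network solution, as it does in the later multi-grade analysis [2]. It is therefore natural to ask which part of the dependence on $\kappa$ is due to the rule and which part is due to the class.

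Several neighbouring problems are well understood. When the frequencies are known, the cost need not grow with $\kappa$; see [3] for the integral equation and [4] for optimal quadrature. When the frequencies are unknown but the amplitudes are constant, Prony's method recovers the function from $2r$ exact values; see [5] for an account and a multivariate extension. With constant amplitudes and noisy data, randomized algorithms use a number of samples polynomial in $r$ and $\log\kappa$, and a factor $\log\kappa$ is necessary [6, 7]. The class of [1] falls outside these results. Its amplitudes range over an infinite-dimensional set, yet they are far more structured than noise. We are not aware of an earlier determination of its sampling complexity.

We show that, for deterministic nonadaptive methods with exact data, the right replacement for $\kappa$ is a power of $\log\log\kappa$. We find the exponent for every $r$ and $m$, with upper and lower error bounds that differ by powers of $\log n$ (Theorem 6.1). The exponent is governed by the recursion
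$$
R_0=1,\qquad R_{s+1}=2R_s+d,\qquad d=\lceil\log_2(m+1)\rceil .
$$
The recursion arises as follows. The distances between nodes fall into about $\log\log\kappa$ scales. A function can be hidden from one more scale by doubling its number of waves and adding $d$ small correcting waves. Conversely, differences of order $m$ can remove $d$ waves, and one more scale of nodes can halve the number that remain. For example, for three waves the exponent is $1$ when $m\le15$ and $0$ when $m\ge16$.

The paper has seven sections. Section 2 describes the function class and the admissible methods. Section 3 constructs functions that vanish at arbitrary given nodes. Section 4 develops difference filters that separate waves, and Section 5 builds nodes from them. Section 6 combines the two bounds and applies them to the integral equation. Section 7 discusses the limits of the results.

## 2 Oscillatory Functions with Unknown Frequencies

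This section fixes the notation and reduces the problem to one about functions that vanish at the nodes.

Let $I:=[-1,1]$, $\kappa\ge16$ and $\Lambda:=\log\log\kappa\ge1$. The equation studied in [1] is $(\mathcal I-\lambda\mathcal K)y=f$, where $\lambda\in\mathbb C$ and
$$
(\mathcal K\chi)(x):=\int_I e^{i\kappa|x-t|}\chi(t)\,dt,\qquad x\in I .
$$
Fix an integer $m\ge1$ and put $\|w\|_{C^m}:=\max_{0\le l\le m}\|w^{(l)}\|_\infty$. We denote by $F_R(\Omega)$ the set of functions
$$
\chi(t)=\sum_{j=1}^R w_j(t)e^{i\omega_jt},\qquad \|w_j\|_{C^m}\le1, \tag{2.1}
$$
on $I$ with complex amplitudes $w_j$ and frequencies $\omega_j\in[-\Omega,\Omega]$. Fix $r\ge1$ and $\Gamma\ge0$, and let $\bar\kappa:=(1+\Gamma)\kappa$. The class of [1], with its amplitude bound scaled to one, is $F_r(\bar\kappa)$.

A *method* evaluates $\chi$ exactly at no more than $n$ points of $I$ and applies an arbitrary map to the values to approximate $\mathcal K\chi$. It is *nonadaptive* if the points do not depend on $\chi$, and *adaptive* if each point may depend on the earlier values. All methods are deterministic and may depend on $\kappa,r,m,\Gamma$. We write $e_n^{\rm non}(\kappa)$ and $e_n^{\rm ad}(\kappa)$ for the infima, over the two kinds of methods, of the worst-case uniform error on $F_r(\bar\kappa)$.

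Let $d:=\lceil\log_2(m+1)\rceil$, so that $2^{d-1}\le m<2^d$. Define
$$
R_s:=(d+1)2^s-d,\qquad \sigma(R):=\max\{s\ge0:R_s\le R\}=\left\lfloor\log_2\frac{R+d}{d+1}\right\rfloor .
$$
Then $R_0=1$ and $R_{s+1}=2R_s+d$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $m$, $\Gamma$ and the integers $r,R,s$ that specify the number of waves.

The following reduction is standard in information-based complexity [8].

**Lemma 2.1.** *Let $\varepsilon>0$.*

1. *Suppose that $X\subset I$ has at most $n$ points and that every $\chi\in F_{2r}(\bar\kappa)$ vanishing on $X$ satisfies $\|\chi\|_\infty\le\varepsilon$. Then $e_n^{\rm non}(\kappa)\le2\varepsilon$.*
2. *Suppose that for every $X\subset I$ with at most $n$ points, some $\chi\in F_R(\bar\kappa)$ vanishes on $X$ and satisfies $\|\mathcal K\chi\|_\infty\ge\varepsilon$. Then $e_n^{\rm non}(\kappa)\ge\varepsilon/2$ if $R\le2r$, and $e_n^{\rm ad}(\kappa)\ge\varepsilon$ if $R\le r$.*

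*Proof.* For the first part, return $\mathcal K\tilde\chi$, where $\tilde\chi\in F_r(\bar\kappa)$ is any function that fits the data on $X$. The difference between $\tilde\chi$ and the input lies in $F_{2r}(\bar\kappa)$ and vanishes on $X$, and $\|\mathcal K\|\le2$.

For the second part, if $R\le2r$, write $\chi=\chi_1-\chi_2$ with $\chi_1,\chi_2\in F_r(\bar\kappa)$. A method with nodes $X$ gives the same output for both. If $R\le r$, let $X$ be the set of nodes that an adaptive method uses on the zero function. The method then gives the same output for $\chi$ and $-\chi$. ∎

## 3 Functions Hidden from a Set of Nodes

In this section we construct a sum of $R_s$ waves that vanishes at given nodes and has a large integral.

Fix $\psi\in C^\infty(\mathbb R)$ with $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We begin with separated nodes. Dirichlet's theorem makes $1-e^{i\omega t}$ small at all of them. Each additional wave then doubles the order of vanishing, as in Padé approximation of the exponential.

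**Lemma 3.1.** *There are $A\in\mathbb N$ and $P_0$, depending only on $m$, with the following property. Let $P\ge P_0$ and $n\ge1$, and let $Z\subset I$ have at most $n$ points, with mutual distances at least $1/P$. Then there is a function*
$$
g(t)=1-e^{i\omega t}+v_0(t)+\sum_{k=1}^d v_k(t)e^{i\nu_kt}
$$
*that vanishes within distance $P^{-An}$ of $Z$, where $\omega,\nu_1,\dots,\nu_d\in[P,P^{An}]$ and $\|v_k\|_{C^m}\le1/P$ for $0\le k\le d$.*

*Proof.* The functions $\psi_x(t):=\psi(5P(t-x))$, $x\in Z$, have disjoint supports, and $\|\psi_x\|_{C^{m+1}}\le CP^{m+1}$.

Let $Q:=\lceil P^{m+3}\rceil$. By Dirichlet's simultaneous approximation theorem, there is an integer $q\in[1,Q^n]$ such that $qPx/(2\pi)$ is within $1/Q$ of an integer for every $x\in Z$. Put $\omega:=qP$ and
$$
g_0(t):=1-e^{i\omega t}-\sum_{x\in Z}(1-e^{i\omega x})\psi_x(t).
$$
Then $g_0$ vanishes on $Z$, and the last sum has $C^{m+1}$ norm at most $CP^{-2}$.

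Let $1\le k\le d$ and $a:=2^{k-1}\le m$. Suppose that $g_{k-1}$ has a zero of order at least $a$ at every $x\in Z$. Put $B:=1+\|g_{k-1}\|_{C^{m+1}}$ and $\nu_k:=BP^{m+3}$. At $u=0$, the derivatives of $u\mapsto g_{k-1}(x+u/\nu_k)$ of orders less than $\min\{2a,m+1\}$ are bounded by $B\nu_k^{-a}$.

The functions $u^l$ and $u^le^{iu}$, $0\le l<a$, form a fundamental system of a constant-coefficient differential equation of order $2a$. Hence these derivatives are matched by a function $p_x(u)+q_x(u)e^{iu}$, where $p_x,q_x$ are polynomials of degree less than $a$ with coefficients bounded by $CB\nu_k^{-a}$. Define
$$
g_k(t):=g_{k-1}(t)-\sum_{x\in Z}\psi_x(t)\Big[p_x(\nu_k(t-x))+q_x(\nu_k(t-x))e^{i\nu_k(t-x)}\Big].
$$
This function has zeros of order at least $\min\{2^k,m+1\}$ on $Z$. In powers of $t-x$, the two polynomials have coefficients bounded by $CB/\nu_k=CP^{-m-3}$. The new amplitudes, at the frequencies $0$ and $\nu_k$, therefore have $C^{m+1}$ norm at most $CP^{-2}$. Moreover, $\|g_k\|_{C^{m+1}}\le C\nu_k^{m+1}$.

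Since $2^d\ge m+1$, the function $g_d$ has zeros of order at least $m+1$ on $Z$. Now put $B:=1+\|g_d\|_{C^{m+1}}$, $\rho:=1/(BP^2)$ and
$$
g(t):=g_d(t)-g_d(t)\sum_{x\in Z}\psi((t-x)/\rho).
$$
For large $P$ these cutoffs have disjoint supports, so $g$ vanishes within $\rho$ of $Z$. On their supports, Taylor's theorem gives $|g_d^{(l)}|\le CB\rho^{m+1-l}$ for $l\le m$. The subtracted term thus has $C^m$ norm at most $CB\rho=CP^{-2}$, and we include it in $v_0$.

Each $v_k$ is a sum of at most $d+2$ terms of norm at most $CP^{-2}$, so its norm is at most $1/P$ for large $P$. Finally, $\omega\le P(2P^{m+3})^n$, and each of $\nu_1,\dots,\nu_d,1/\rho$ is at most a fixed power of its predecessor in the list $\omega,\nu_1,\dots,\nu_d,1/\rho$. All of them are therefore at most $P^{An}$ for a suitable $A$. ∎

We next treat nodes that are not separated. We call $\phi$ *$(R,\Omega)$-hidden from* a finite set $Y\subset I$ if

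- $\phi$ has the form (2.1) with $\omega_1=0$ and all $\omega_j\in[0,\Omega]$, and
- $\phi$ vanishes at all points of $I$ within distance $1/\Omega$ of $Y$.

This property persists when $\Omega$ increases. A *gap* of $Y$ is an interval between two consecutive points of $Y$. Put $b:=(m+1)An+1$.

**Lemma 3.2.** *Let $|Y|\le n$ and $\Omega\ge C_0n$, where $C_0$ is sufficiently large in terms of $m$ and $R$. Let $Y'$ be the set of left endpoints of those gaps of $Y$ whose lengths lie in $[\Omega^{-2b},\Omega^{-2})$. If $\tilde\phi$ is $(R,\Omega)$-hidden from $Y'$, then some $\phi$ is $(2R+d,\Omega^b)$-hidden from $Y$ and satisfies*
$$
\left|2\int_I\phi-\int_I\tilde\phi\right|\le C/\Omega .
$$

*Proof.* Cut $Y$ into chains at all gaps of length at least $\Omega^{-2}$, and let $Z$ consist of the leftmost point of each chain. Apply Lemma 3.1 with $P:=\Omega^{m+1}$, so that $P^{An}=\Omega^{b-1}$. Set $\phi:=\tilde\phi g/2$. Then
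$$
2\phi=(\tilde\phi+\tilde\phi v_0)-\tilde\phi e^{i\omega t}+\sum_{k=1}^d(\tilde\phi v_k)e^{i\nu_kt}. \tag{3.1}
$$
Since $\|\tilde\phi v_k\|_{C^m}\le C\Omega^m/P=C/\Omega\le1$, each product $\tilde\phi v_k$ can serve as a single amplitude. We add $\tilde\phi v_0$ to the amplitude of $\tilde\phi$ at frequency zero. Thus $\phi$ has the form (2.1) with $2R+d$ terms. Its frequencies lie between $0$ and $\Omega+\Omega^{b-1}\le\Omega^b$.

Let $t$ be within $\Omega^{-b}$ of a point $y\in Y$. If the chain of $y$ meets $Y'$, then $\operatorname{dist}(t,Y')\le\Omega^{-b}+n\Omega^{-2}\le1/\Omega$, so $\tilde\phi(t)=0$. Otherwise all gaps in this chain are shorter than $\Omega^{-2b}$. Then $\operatorname{dist}(t,Z)\le\Omega^{-b}+n\Omega^{-2b}\le\Omega^{1-b}$, so $g(t)=0$. In either case $\phi(t)=0$.

Integration by parts gives $|\int_I\tilde\phi e^{i\omega t}\,dt|\le C\Omega/\omega\le C/\Omega$. Integrating (3.1) now yields the stated estimate. ∎

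Applying this lemma at $s$ scales that contain few gaps gives the lower bound.

**Proposition 3.3.** *Let $s\ge0$ and $n\ge2$. For every $X\subset I$ with $|X|\le n$, there is $\chi\in F_{R_s}(\kappa)$ that vanishes on $X$ and satisfies*
$$
|(\mathcal K\chi)(-1)|\ge c\min\left\{1,\frac{\Lambda^s}{n(\log n)^s}\right\}^m .
$$

*Proof.* It suffices to find $\phi$ of the form (2.1), with $R_s$ frequencies in $[0,\kappa]$, that vanishes on $X$ and whose integral obeys this bound. Indeed, $\chi:=e^{-i\kappa t}\phi$ then satisfies $(\mathcal K\chi)(-1)=e^{i\kappa}\int_I\phi$. Put $\Omega_0:=C_1n^m$, with $C_1$ large, and $\Omega_{l+1}:=\Omega_l^b$.

First consider any $Y\subset I$ with $|Y|\le n$. Divide $I$ into $2(|Y|+1)$ intervals of length $\ell:=1/(|Y|+1)$. At least half of them have no point of $Y$ in their interior. Let $w_Y$ be the sum of the functions $c\ell^m\psi(8(t-t_0)/\ell)$ over the midpoints $t_0$ of these intervals. For small $c$, this function is $(1,\Omega_0)$-hidden from $Y$, and
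$$
\int_Iw_Y\ge c(1+|Y|)^{-m}. \tag{3.2}
$$

There is a constant $C_2$ such that $\log\log\Omega_{sL}\le C_2L\log n$ for all integers $L\ge1$. Take $L:=\lfloor\Lambda/(C_2\log n)\rfloor$. If $s=0$ or $L=0$, then $(\Lambda/\log n)^s\le C$, and $\phi:=w_X$ suffices. We may therefore assume that $s,L\ge1$, in which case $\Omega_{sL}\le\kappa$.

Set $Y_s:=X$, and define $Y_{k-1}$ for $k=s,\dots,1$ as follows. The $L$ intervals $[\Omega_{l+1}^{-2},\Omega_l^{-2})$ with $(k-1)L\le l<kL$ are disjoint. One of them, with index $l_k$, contains the lengths of at most $|Y_k|/L$ gaps of $Y_k$. Let $Y_{k-1}$ be the set of left endpoints of these gaps. Then $|Y_0|\le n/L^s$ and $l_1<\dots<l_s$.

Start from $\phi_0:=w_{Y_0}$ and apply Lemma 3.2 with $\Omega=\Omega_{l_1},\dots,\Omega_{l_s}$ in turn. This produces functions $\phi_k$ that are $(R_k,\Omega_{l_k+1})$-hidden from $Y_k$. By (3.2),
$$
\left|\int_I\phi_s\right|\ge2^{-s}c(1+n/L^s)^{-m}-C/\Omega_0,
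$$
where $c$ and $C$ do not depend on $C_1$. For large $C_1$, the second term is at most half of the first. Since $L\ge\Lambda/(2C_2\log n)$, the function $\phi:=\phi_s$ has the required properties. ∎

## 4 Separation of Waves by Difference Filters

This section provides the converse step. We bound individual amplitudes when a sum of waves is small on a suitable multiscale set.

Fix $R\ge1$. A *wave sum* is a function $\chi=\sum_{j\in S}w_je^{i\omega_jt}$ with $|S|\le R$, $\|w_j\|_{C^m}\le1$ and real, not necessarily distinct, frequencies. Its amplitudes are defined on an interval containing all points at which it is evaluated. For $G\subset S$, we denote by $\chi_G$ the sum over $j\in G$. For a polynomial $p$, let $\|p\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

Our first filter removes the $d$ highest frequencies using only $m+1$ points, however different the sizes of these frequencies are.

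**Lemma 4.1.** *Let $0<\delta\le1\le L$, and let $\chi$ be a wave sum with all $|\omega_j|\le4/\delta$. Let $K\subset S$ have at most $d$ elements. Suppose that $|\omega_k|\ge L$ and $|\omega_k|\ge|\omega_j|$ for all $k\in K$ and $j\in S\setminus K$. Then there are numbers $\mu_j$, $j\in S\setminus K$, with $|\mu_j|\le C$ and $|\mu_j-1|\le C|\omega_j|/L$, such that for all $t$,*
$$
\Big|\sum_{j\in S\setminus K}\mu_jw_j(t)e^{i\omega_jt}\Big|\le\frac CL+C\delta^{-m}\max_{a=0,\dots,m}|\chi(t+a\delta)| .
$$

*Proof.* If $K$ is empty, take $\mu_j=1$. Otherwise label its elements $1,\dots,|K|$ in order of increasing $|\omega_k|$, and put $W:=|\omega_1|\ge L$. The numbers $\zeta_j:=(e^{i\omega_j\delta}-1)/\delta$ satisfy $|\omega_j|/3\le|\zeta_j|\le|\omega_j|$. Define
$$
p(\zeta):=\prod_{k\in K}(1-\zeta/\zeta_k)^{a_k},\qquad a_1:=1,\qquad a_k:=a_1+\dots+a_{k-1}\quad(k\ge2).
$$
Its degree is $2^{|K|-1}\le m$.

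We claim that $v\mapsto p(\zeta_j+Wv)$ has norm at most $7^m$ for every $j\in S$. Its linear factors are $1-\zeta_j/\zeta_k-Wv/\zeta_k$. Such a factor has norm at most $7$ when $|\omega_j|\le|\omega_k|$. This settles the cases $j\notin K$ and $j=1$. For $j\in K$ with $j\ge2$, the factors with $k<j$ have norm at most $7|\omega_j|/W$, and the factor with $k=j$ has norm at most $3W/|\omega_j|$. The powers of $|\omega_j|/W$ cancel by the definition of $a_j$, which proves the claim. Hence
$$
|p(\zeta_j)|\le7^m,\qquad |p^{(l)}(\zeta_j)|/l!\le7^m/L\quad(l\ge1). \tag{4.1}
$$

Let $(\nabla u)(t):=(u(t+\delta)-u(t))/\delta$. Since $\nabla(w_je^{i\omega_jt})=e^{i\omega_jt}(\zeta_j+e^{i\omega_j\delta}\nabla)w_j$, we have
$$
p(\nabla)(w_je^{i\omega_jt})=e^{i\omega_jt}\sum_{l=0}^m\frac{p^{(l)}(\zeta_j)}{l!}e^{il\omega_j\delta}\nabla^lw_j .
$$
Here $|\nabla^lw_j|\le1$, so by (4.1) the terms with $l\ge1$ contribute at most $C/L$. The term with $l=0$ vanishes for $j\in K$. Also $|p(\nabla)\chi(t)|\le C\delta^{-m}\max_a|\chi(t+a\delta)|$. This proves the estimate with $\mu_j:=p(\zeta_j)$.

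Finally, for $j\notin K$, the number $\mu_j$ is a product of at most $m$ factors, each of modulus at most $4$ and within $3|\omega_j|/L$ of $1$. This gives the bound on $\mu_j-1$. ∎

Our second filter separates two given frequencies. As in decimated Prony methods [9], its step is adapted to the frequencies. Here the step must come from a very sparse set. Put
$$
\theta:=\frac1{12(m+1)},\qquad \eta:=\frac{\theta^{R^2}}{8R^3},\qquad \mathcal D:=\big\{2^{-\lceil(1+\eta)^l\rceil}:l=0,1,2,\dots\big\}.
$$
For $D\ge2$, let $\gamma(D)$ be the largest element of $\mathcal D$ not exceeding $1/D$. Considering the least $l$ with $(1+\eta)^l\ge\log_2D$ shows that
$$
\tfrac12D^{-1-\eta}\le\gamma(D)\le D^{-1}. \tag{4.2}
$$

**Lemma 4.2.** *Let $\chi$ be a wave sum, and let $j,k\in S$ satisfy $D:=|\omega_j-\omega_k|\ge2$. There is a partition $S=S_1\cup S_2$ with $j\in S_1$ and $k\in S_2$ such that, for $\alpha=1,2$ and all $t$,*
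$$
|\chi_{S_\alpha}(t)|\le CD^{\eta R^2}\Big(D^{-1}+\max_{a=0,\dots,R^2}|\chi(t+a\gamma(D))|\Big).
$$

*Proof.* Write $\gamma:=\gamma(D)$ and $z_l:=e^{i\omega_l\gamma}$. By (4.2), $|z_k-z_j|\ge D^{-\eta}/\pi$. Some open subinterval of $[0,|z_k-z_j|]$ of length $D^{-\eta}/(\pi R)$ therefore contains none of the numbers $|z_l-z_j|$. Let $S_1$ consist of the indices whose numbers lie below this subinterval, and let $S_2$ consist of the others. Then $|z_l-z_{l'}|\ge D^{-\eta}/(\pi R)$ for $l\in S_1$ and $l'\in S_2$.

The polynomial
$$
p(z)=\sum_ap_az^a:=1-\prod_{l\in S_1}\Big(1-\prod_{l'\in S_2}\frac{z-z_{l'}}{z_l-z_{l'}}\Big)
$$
has degree at most $R^2$ and norm at most $CD^{\eta R^2}$. Its value at $z_l$ is $1$ for $l\in S_1$ and $0$ for $l\in S_2$. Since $|w_l(t+a\gamma)-w_l(t)|\le a/D$, it follows that
$$
\Big|\sum_ap_a\chi(t+a\gamma)-\chi_{S_1}(t)\Big|\le C\|p\|/D .
$$
This proves the estimate for $S_1$. The estimate for $S_2$ follows from $\chi_{S_2}=\chi-\chi_{S_1}$. ∎

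We now define the multiscale sets. Let $N:=R^3+m+\theta^{-R^2}$ and
$$
\mathcal D(D):=\mathcal D\cap[D^{-3},D^{-1/N}] .
$$
For $M\ge2$, let $U$ consist of $0$ and all sums of at most $N$ terms taken, with repetition, from a single set $\mathcal D(D)$ with $M\le D\le2\bar\kappa$. Each $\mathcal D(D)$ consists of at most $C$ consecutive elements of $\mathcal D$. At most $C\Lambda$ elements of $\mathcal D$ are as large as $(2\bar\kappa)^{-3}$. Thus
$$
|U|\le C\Lambda,\qquad U\subset[0,NM^{-1/N}]. \tag{4.3}
$$
The set $U$ shrinks as $M$ grows. For $s\ge0$ and an integer power $\delta\le1$ of $2$, put
$$
V_{s,0}(\delta):=(\underbrace{U+\dots+U}_{s})\cap\delta\mathbb Z,\qquad V_{s,d}(\delta):=V_{s,0}(\delta)+\{0,\delta,\dots,m\delta\},
$$
where $V_{0,0}(\delta):=\{0\}$. Each point of $V_{s,0}(\delta)$ uses at most $s$ scales. In this respect these sets resemble the hyperbolic crosses of Sauer [5], with scales in place of coordinates.

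The next proposition is stated for a subset $H$ of the waves. This allows the other waves to be aliased arbitrarily during the induction.

**Proposition 4.3.** *Let $M$ be sufficiently large in terms of $m$ and $R$, and let $q\in\{0,d\}$. Let $\chi$ be a wave sum with $|S|<2R_s+q$ and $|\chi|\le\delta^{m+1}$ on $V_{s,q}(\delta)$. Suppose that $H\subset S$ is nonempty and*
$$
M\le|\omega_j-\omega_k|\le\min\{2\bar\kappa,\delta^{-1/3}\}\qquad\text{for distinct }j,k\in H .
$$
*Then, with an empty maximum read as zero,*
$$
\max_{j\in H}|w_j(0)|\le C\beta,\qquad \beta:=\max_{j\in S\setminus H}|w_j(0)|+M^{-1/N}+\delta .
$$

*Proof.* We use induction on $(s,q)$ in lexicographic order. It suffices to find *one* $j\in H$ with $|w_j(0)|\le C\beta$. Indeed, deleting this index from $H$ preserves the hypotheses and multiplies $\beta$ by at most $1+C$, and at most $R$ deletions exhaust $H$.

If $|H|=1$, the bound follows from $|\chi(0)|\le\delta$. Otherwise choose $j_1,j_2\in H$ for which $D:=|\omega_{j_1}-\omega_{j_2}|$ is largest. Then $M\le D\le2\bar\kappa$ and $\delta\le D^{-3}$.

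Subtract $\omega_{j_1}$ from all frequencies and reduce them modulo $2\pi/\delta$ to $[-\pi/\delta,\pi/\delta]$. This changes neither the amplitudes, nor $|\chi|$ on $\delta\mathbb Z$, nor the frequency differences within $H$. We may thus assume that $\omega_{j_1}=0$, that $|\omega_j|\le D$ on $H$, and that $|\omega_j|\le\pi/\delta$ on $S$.

If $s=0$, then $q=d$ and $|S|\le d+1$. The set $K:=\{k:|\omega_k|\ge M\}$ contains $H\setminus\{j_1\}$ and omits $j_1$. Lemma 4.1 with $L=M$ and $t=0$ gives $|w_{j_1}(0)|\le C\beta$, because $\mu_{j_1}=1$.

Now let $s\ge1$. There are fewer than $R^2$ distances between frequencies. Hence, for some $0\le l<R^2$, no distance lies in $(E^\theta,E)$, where $E:=D^{\theta^l}$. For large $M$ we have $2E^\theta<E$, so $|\omega_j-\omega_k|\le E^\theta$ is an equivalence relation on $S$. We call its classes *clusters*. The clusters $G_1\ni j_1$ and $G_2\ni j_2$ are distinct.

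Put $\delta':=\gamma(E^{3\theta})$. By (4.2), $E^{-6\theta}\le\delta'\le E^{-3\theta}$ for large $M$. Therefore
$$
\delta'\in\mathcal D(D),\qquad \delta'\le M^{-1/N},\qquad E^\theta\le(\delta')^{-1/3},\qquad E^{-1/2}\le(\delta')^{m+1}. \tag{4.4}
$$
Every element of $\mathcal D(D)$ is a power of $2$ no smaller than $\delta$, and so lies in $\delta\mathbb Z$. We distinguish two cases.

**Case 1: $|S\setminus(G_1\cup G_2)|\ge q$.** Call $k$ *far* if $|\omega_k|\ge D^2$. No index in $H\cup G_1\cup G_2$ is far. Let $K$ consist of $q$ far indices with the largest $|\omega_k|$, or of all far indices if there are fewer than $q$.

Apply Lemma 4.1 with $L=D^2$; if $K$ is empty, simply take $\mu_j=1$. After division by a constant $C'$, we obtain a wave sum
$$
\tilde\chi:=\frac1{C'}\sum_{j\in S\setminus K}\mu_jw_je^{i\omega_jt},\qquad |\tilde\chi|\le CD^{-2}\ \text{ on }V_{s,0}(\delta). \tag{4.5}
$$
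For large $M$, both $|\mu_{j_1}|$ and $|\mu_{j_2}|$ are at least $1/2$.

Split $\tilde\chi$ by Lemma 4.2 at the pair $j_1,j_2$. For each $\alpha\in\{1,2\}$, continue as follows. While the part containing $j_\alpha$ has an index $k\notin G_\alpha$ that is not far, split this part at $j_\alpha,k$ and keep the side containing $j_\alpha$. After at most $R$ splittings for each $\alpha$, we reach disjoint sets $S_1,S_2\subset S\setminus K$. Here $j_\alpha\in S_\alpha$, and every index in $S_\alpha\setminus G_\alpha$ is far.

All distances used in these splittings lie in $[E,2D^2]$. By (4.2), all steps used lie in $\mathcal D(D)$. The product of the factors lost in Lemma 4.2 is at most $CD^{2\eta R^3}\le CE^{1/4}$. Consequently,
$$
|\tilde\chi_{S_\alpha}(t)|\le CE^{1/4}\Big(E^{-1}+\max_u|\tilde\chi(t+u)|\Big),
$$
where $u$ ranges over sums of at most $R^3$ elements of $\mathcal D(D)$. For $a=0,\dots,m$ we have $a\delta'+u\in U$. Hence $t+u\in V_{s,0}(\delta)$ whenever $t\in V_{s-1,d}(\delta')$. By (4.4) and (4.5), for large $M$,
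$$
|\tilde\chi_{S_\alpha}|\le CE^{-3/4}\le(\delta')^{m+1}\quad\text{on }V_{s-1,d}(\delta').
$$

Next, $|S_1|+|S_2|\le|S|-q<2R_s$. This is immediate if $|K|=q$. If $|K|<q$, no far index remains, so $S_\alpha\subset G_\alpha$ and the assumption of Case 1 applies. We can thus choose $\alpha$ with $|S_\alpha|<R_s=2R_{s-1}+d$.

Since $H\cap S_\alpha\subset G_\alpha$, (4.4) shows that the induction hypothesis for $(s-1,d)$ applies to $\tilde\chi_{S_\alpha}$, $H\cap S_\alpha$ and $\delta'$. As $|\mu_j|\le C$ and $|\mu_{j_\alpha}|\ge1/2$, it gives $|w_{j_\alpha}(0)|\le C\beta$.

**Case 2: $|S\setminus(G_1\cup G_2)|<q$.** Then $q=d$, and there are at most $d+1$ clusters. Choose $\alpha$ with $|G_\alpha|\le|S|/2$. Since $R_s\ge d+2$, we have $|G_\alpha|<2R_s$.

Subtract $\omega_{j_\alpha}$ from all frequencies. Their moduli are then at most $\pi/\delta+D\le4/\delta$. For each cluster $G$, write $\chi_G=W_Ge^{i\omega_Gt}$, where $\omega_G$ is one of its frequencies and $\omega_{G_\alpha}=0$. Then $\|W_G\|_{C^m}\le CE^{m\theta}\le CE^{1/12}$.

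Thus $\chi/(CE^{1/12})$ is a wave sum indexed by the clusters. Apply Lemma 4.1 to it, with $L=E$ and with $K$ the set of clusters other than $G_\alpha$. For large $M$, we obtain
$$
|\chi_{G_\alpha}|\le CE^{-11/12}+C\delta\le(\delta')^{m+1}\quad\text{on }V_{s,0}(\delta)\supset V_{s,0}(\delta').
$$
By (4.4), the induction hypothesis for $(s,0)$ applies to $\chi_{G_\alpha}$, $H\cap G_\alpha$ and $\delta'$. It gives $|w_{j_\alpha}(0)|\le C\beta$, which completes the induction. ∎

## 5 Construction of the Nodes

We now pass from the local estimate of Proposition 4.3 to an estimate on all of $I$.

We need the Turán–Nazarov inequality [10]. There is an absolute constant $A_0$ such that
$$
\sup_J|p|\le(A_0|J|/|T|)^{k-1}\sup_T|p| \tag{5.1}
$$
for every linear combination $p$ of $k$ exponentials $e^{i\omega t}$ with real frequencies, every bounded interval $J$, and every measurable $T\subset J$ of positive measure.

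The function $t^le^{i\omega t}$ is the uniform limit on $J$ of $((e^{i\epsilon t}-1)/(i\epsilon))^le^{i\omega t}$ as $\epsilon\to0$. Hence (5.1) also holds, with $k=Rm$, for sums of $R$ waves whose amplitudes are polynomials of degree less than $m$.

Moderate frequencies can be handled by random points and a finite net, a standard device in universal discretization [11] and in [6, 7].

**Lemma 5.1.** *Fix $B\ge1$, and let $h=2/k$ for an integer $k\ge4$. There is $X_0\subset[-1,1-h/2]$ with $|X_0|\le Ch^{-1}\log(1/h)$ such that*
$$
\|W\|_\infty\le C\max_{X_0}|W|+Ch^m\qquad\text{for all }W\in F_R(h^{-B}).
$$
*Here $C$ may also depend on $B$.*

*Proof.* Divide $I$ into $k$ intervals of length $h$, and let $J$ be one of them. Replace each amplitude by its Taylor polynomial of degree $m-1$ at the left endpoint of $J$. Round the frequencies, and the real and imaginary parts of the coefficients, to multiples of $h^m$. This gives a family $\mathcal N$ of at most $h^{-C}$ functions such that every $W\in F_R(h^{-B})$ is within $Ch^m$ of some member of $\mathcal N$, uniformly on $J$.

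By (5.1), there is $c>0$ such that, for each $p\in\mathcal N$, the set $\{t\in J:|p(t)|<c\sup_J|p|\}$ has measure at most $h/4$. A uniform random point in the left half of $J$ belongs to this set with probability at most $1/2$. Take $\lfloor\log_2|\mathcal N|\rfloor+1$ independent such points. By the union bound, some outcome has the property that every $p\in\mathcal N$ satisfies $|p|\ge c\sup_J|p|$ at one of the points. Let $X_0$ be the union of these sets of points over all $J$. ∎

**Proposition 5.2.** *Let $s:=\sigma(R)$, and let $h=2/k$ with $k$ an integer that is sufficiently large in terms of $m$ and $R$. There is $X\subset I$ with*
$$
|X|\le Ch^{-1}\log(1/h)\,\Lambda^s
$$
*such that every $\chi\in F_R(\bar\kappa)$ vanishing on $X$ satisfies $\|\chi\|_\infty\le Ch^m$.*

*Proof.* Put $M_l:=h^{-(2mN)^l}$ for $0\le l\le R^2$. Take $X_0$ from Lemma 5.1 with $B=(2mN)^{R^2}$. Let $\delta$ be a power of $2$ with $\delta\le\min\{(2\bar\kappa)^{-3},1/M_{R^2}\}$. Form $V_{s,d}(\delta)$ with $M=M_1$, and set
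$$
X:=X_0+V_{s,d}(\delta).
$$
By (4.3), $X$ has the stated size. Also $V_{s,d}(\delta)\subset[0,m\delta+sNh^{2m}]\subset[0,h/2]$ for small $h$, so $X\subset I$.

Let $\chi\in F_R(\bar\kappa)$ vanish on $X$. Choose $l<R^2$ such that no distance between its frequencies lies in $(M_l,M_{l+1})$. Grouping the frequencies at distance at most $M_l$ gives
$$
\chi=\sum_GW_Ge^{i\omega_Gt},\qquad W_G\in F_R(M_l),\qquad\|W_G\|_{C^m}\le CM_l^m,
$$
where the distances between distinct $\omega_G$ lie in $[M_{l+1},2\bar\kappa]$. The number of groups is at most $R<R_{s+1}=2R_s+d$.

For $x\in X_0$, apply Proposition 4.3 to $t\mapsto\chi(x+t)/(CM_l^m)$, with $q=d$, $M=M_{l+1}$ and $H$ the set of all groups. This is allowed because increasing $M$ only shrinks $V_{s,d}(\delta)$. We obtain
$$
|W_G(x)|\le CM_l^m\big(M_l^{-2m}+\delta\big)\le CM_l^{-m}\le Ch^m .
$$
Lemma 5.1 now gives $\|W_G\|_\infty\le Ch^m$ for every $G$. Summing over $G$ completes the proof. ∎

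## 6 Optimal Error Estimates

Combining Propositions 3.3 and 5.2 gives the main result.

**Theorem 6.1.** *Let $r,m\ge1$ be integers, let $\Gamma\ge0$, and put*
$$
s:=\sigma(2r)=\left\lfloor\log_2\frac{2r+d}{d+1}\right\rfloor,\qquad d=\lceil\log_2(m+1)\rceil .
$$
*There are $c,C>0$, depending only on $r,m,\Gamma$, such that for all $\kappa\ge16$ and $n\ge2$, the minimal error of deterministic nonadaptive methods using $n$ exact values satisfies*
$$
c\min\left\{1,\frac{(\log\log\kappa)^s}{n(\log n)^s}\right\}^m\le e_n^{\rm non}(\kappa)\le C\min\left\{1,\frac{(\log\log\kappa)^s\log n}{n}\right\}^m .
$$
*The error $e_n^{\rm ad}(\kappa)$ satisfies the same upper bound, and the same lower bound with $s$ replaced by $\sigma(r)$. Always $\sigma(r)\ge s-1$, and $\sigma(r)=s$ when $r\in\{R_0,R_1,R_2,\dots\}$.*

*Proof.* The lower bounds follow from Proposition 3.3 and the second part of Lemma 2.1, since $R_{\sigma(2r)}\le2r$ and $R_{\sigma(r)}\le r$.

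For the upper bound, the method that returns zero has error at most $2r$. Put $k:=\lfloor c_1n/(\Lambda^s\log n)\rfloor$, where $c_1$ is a small constant. If $k$ is too small for Proposition 5.2, then $\Lambda^s(\log n)/n\ge c$, and the zero method suffices. Otherwise that proposition, with $R=2r$, supplies at most $Ck(\log k)\Lambda^s\le n$ nodes. The first part of Lemma 2.1 then gives $e_n^{\rm non}(\kappa)\le Ck^{-m}$. Also $e_n^{\rm ad}(\kappa)\le e_n^{\rm non}(\kappa)$.

Finally, if $s\ge1$, then $R_{s-1}=(R_s-d)/2\le r$, so $\sigma(r)\ge s-1$. If $r=R_l$, then $2r<R_{l+1}$, so $\sigma(r)=\sigma(2r)=l$. ∎

The theorem identifies the smoothness at which the dependence on the wavenumber disappears.

**Corollary 6.2.** *In the setting of Theorem 6.1, the following statements hold.*

1. *For each sufficiently small fixed $\varepsilon>0$, the least $n$ with $e_n^{\rm non}(\kappa)\le\varepsilon$ is $(\log\log\kappa)^{s+o(1)}$ as $\kappa\to\infty$.*
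2. *We have $\sup_\kappa e_n^{\rm non}(\kappa)\to0$ as $n\to\infty$ if and only if $m\ge4^{r-1}$.*

*Proof.* Let $\varepsilon<c$, with $c$ from Theorem 6.1. Error at most $\varepsilon$ then requires $n(\log n)^s\ge\Lambda^s$, and it is achieved with $n=O(\Lambda^s)$. This proves the first statement.

If $s=0$, the upper bound is independent of $\kappa$ and tends to zero. If $s\ge1$, the lower bound gives $\sup_\kappa e_n^{\rm non}(\kappa)\ge c$ for every $n$. Now $s=0$ means $2r<d+2$, that is, $d\ge2r-1$. Since $2^{d-1}\le m<2^d$, this is equivalent to $m\ge2^{2r-2}$. ∎

We finish with the integral equation itself.

**Corollary 6.3.** *Let $|\lambda|<1/2$ and $1\le p\le\infty$. Consider approximating $y=(\mathcal I-\lambda\mathcal K)^{-1}f$ in $L_p(I)$ by deterministic methods that use $n$ exact values of $f\in F_r(\bar\kappa)$. The minimal worst-case errors obey the conclusions of Theorem 6.1 and Corollary 6.2, with $C$ depending also on $\lambda$.*

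*Proof.* The norm of $\mathcal K$ is at most $2$ on both $C(I)$ and $L_1(I)$. Hence the solution exists, and
$$
\tfrac14|(\mathcal Kf)(-1)|\le\tfrac14\|f\|_1\le\tfrac12\|y\|_1\le\|y\|_p\le\frac{2\|f\|_\infty}{1-2|\lambda|}.
$$
The argument of Lemma 2.1 therefore applies to the linear map $f\mapsto y$, with the functions of Proposition 3.3 and the nodes of Proposition 5.2. ∎

In particular, these lower bounds apply to every deterministic training procedure that sees such a right-hand side only through $n$ point values, whatever network architecture it uses. They do not apply when the frequencies of $f$ are known in advance, as in [3].

## 7 Conclusive Remarks

On the function class of [1], the number of exact values that a deterministic nonadaptive method needs for a small fixed error is $(\log\log\kappa)^{\sigma(2r)+o(1)}$. Two questions remain open: the correct powers of $\log n$ in Theorem 6.1, and the adaptive exponent when $\sigma(r)<\sigma(2r)$. Our lower bounds do not cover randomized methods.

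The upper bound concerns information only. Its method solves a nonlinear interpolation problem, for which we give no efficient algorithm. Exact data also matter. Suppose that $r\ge2$ and that each value may be perturbed by up to $\varrho>0$. For any $n$ nodes, Dirichlet's theorem gives $\omega\in[2,2\lceil2\pi/\varrho\rceil^n]$ such that $|1-e^{i\omega t}|\le\varrho$ at every node. If $\omega\le\kappa$, the function $\chi=e^{-i\kappa t}(1-e^{i\omega t})$ belongs to the class and cannot be distinguished from zero, although $|(\mathcal K\chi)(-1)|\ge1$. At a fixed noise level, error less than one thus requires $n$ to be at least a multiple of $\log\kappa$, in agreement with [6, 7].
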